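# Non-Quadratic Spectral Functions Have No Small Separable Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex quadratic program becomes a separable convex program with linear constraints once a few new variables are introduced. We show that, among convex functions of the form $\operatorname{tr} f(X)$, only the quadratics admit such a reduction of polynomial size, even approximately. Let $f$ be continuous and convex on a compact interval, and not a polynomial of degree at most two. There are $\delta,c>0$, depending on $f$, with the following property for large $m$. Any separable convex program whose optimal value is within $\delta m$ of $\operatorname{tr} f(X)$, for all symmetric $m\times m$ matrices with spectrum in the interval, has at least $\exp(cm^{1/13})$ terms. This applies to cubic polynomials with condition number arbitrarily close to one. The proof rests on a one-sided central limit theorem for extended formulations. That theorem also shows that polynomial-size separable descriptions approximate the Schatten norms no better than the Frobenius norm does, up to logarithmic factors.

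**Key Words:** Separable convex programming, Extended formulations, Invariance principle

## 1. Introduction

In 1954, Charnes and Lemke [7] showed how linear programming can be used to minimize a separable convex function under linear constraints. The reach of their method was enlarged by a simple device: a convex quadratic is a sum of squares of affine forms plus an affine function, and each form can be made a new variable. Meyer [15] and Ali, Charnes and Song [1] later gave methods needing only two linear segments per variable at a time. Hochbaum and Shanthikumar [12] and Chubanov [9] obtained complexity bounds. All these methods take the separable form as given. It is natural to ask which convex programs, beyond the quadratic ones, can be put in that form at reasonable cost.

Conic programming has since supplied evidence on both sides. Ben-Tal and Nemirovski [4] found very small linear approximations of the second-order cone. Scheiderer [18] proved that every compact convex semialgebraic set with Nash-smooth, strictly positively curved boundary has an exact second-order cone description, with no bound on its size. On the other side, Braun, Fiorini, Pokutta and Steurer [5] and Fawzi [10] proved that good linear approximations of the positive semidefinite cone are very large. Song and Parrilo [19] obtained such bounds for approximations by small semidefinite blocks.

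These lower bounds are the closest earlier work. They concern the whole cone, singular matrices included. They leave open whether a smooth and nearly quadratic function, such as $-\log\det X$ near the identity, has a small separable approximation. To our knowledge, no superpolynomial bound was known for any explicit polynomial of bounded condition number.

Consider the following program, in which $x$ is a parameter.

$$
\text{(P)}\qquad v(x)=\inf\Big\{\sum_{j=1}^p f_j(z_j)+\kappa^Ty \;:\; \sum_{j=1}^p A_jz_j+Dy=b+Bx\Big\}
$$

Here $y$ is free and each $f_j:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is an arbitrary convex function. Bounded linear variables and slack variables are counted among the $z_j$. The classical case is $d=1$. The case $d=3$ also covers separable convex constraints and second-order, power and exponential cone programs.

In this paper we take $x$ to be a symmetric $m\times m$ matrix $X$. Let $f$ be continuous, convex and non-quadratic on a compact interval. We prove that if $v(X)$ is within $\delta m$ of $\operatorname{tr} f(X)$ whenever the spectrum lies in that interval, then

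$$d\log(2pdm)\geq c\,m^{1/13}$$

for large $m$, where $\delta$ and $c$ depend only on $f$. The range of $\operatorname{tr} f(X)$ is of order $m$, so only a fixed relative accuracy is demanded.

The basic idea is that a small program cannot distinguish a sum of many independent vectors from a Gaussian vector with the same covariance. We regard each variable of (P) as a function of the summands. A linear transformation turns it into a function of Gaussian variables, and this preserves the linear equations. The main work is to show that it also preserves each inequality, up to an exponentially small error. A program that is accurate on Wishart matrices must then undervalue Gaussian matrices, whose spectrum is different.

Replacing summands one at a time is Lindeberg's method, which Mossel, O'Donnell and Oleszkiewicz [16] applied to multilinear polynomials. Limit theorems for polytopes with few facets are given in [8] and [11]; here we need one for their projections. Measuring a function against its own derivatives is an idea from Kane [13] and Kelley and Meka [14]. Applying a nearly positive linear functional to slack functions follows [6], and hypercontractivity is used for related bounds in [10] and [19].

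In the next section we define two transformations and a convex penalty function, and establish their properties. In section 3 we prove the limit theorem and the lower bounds. In section 4 we apply them to particular problems.

## 2. Transformations

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $s_-=\max(-s,0)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

Let $\Omega=\{-1,1\}^m$ with the uniform measure. Let $\psi(u)$ be the vector of all coordinates of $u\in\Omega$ and all products of two distinct coordinates. Then $E\psi=0$ and $E\psi\psi^T=I$.

We use the hypercontractive inequality [17, Chapters 9 and 11]. If $P$ is a polynomial of degree at most $r$ in independent signs, or in independent standard normal variables, then

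$$\|P\|_q\leq (q-1)^{r/2}\|P\|_2\qquad(q\geq2).\tag{1}$$

By Minkowski's inequality, (1) also holds for vector-valued $P$.

Fix $0<\varepsilon<1$ and $0\leq\sigma\leq1-\varepsilon$, and let $\ell=N+M$. A function on $\Omega^\ell$ is called symmetric if it is unchanged by permutations of its arguments $u_1,\dots,u_\ell\in\Omega$.

**Transformation I.** Let $\gamma_1,\dots,\gamma_N$ be independent standard normal vectors of the same dimension as $\psi$. For $h:\Omega^\ell\to\mathbb R$, set

$$(Th)(\gamma)=E_u\Big[h(u)\prod_{t=1}^N\big(1+\sigma\langle\gamma_t,\psi(u_t)\rangle\big)\Big].$$

Then $T1=1$. The vector $\psi(u_t)$ is sent to $\sigma\gamma_t$ if $t\leq N$, and to $0$ otherwise. By Bessel's inequality, the replacement of a single $u_t$ by $\gamma_t$ does not increase the $L^2$ norm. Hence $\|Th\|_2\leq\|h\|_2$.

**Transformation II.** Let $k\geq2$ be an integer and let $\lambda\geq1$, with

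$$M\geq10^4\lambda^2k^3.\tag{2}$$

For a symmetric function $H$ of at least $M$ arguments in $\Omega$, put

$$H_r=E\big[H\,\psi(u_1)\otimes\cdots\otimes\psi(u_r)\big],\qquad J(H)=(H_0,\lambda H_1,\dots,\lambda^kH_k).$$

By symmetry, any $r$ distinct arguments give the same tensor $H_r$. The vector $J(H)$ lies in a Euclidean space $\mathcal H$, and its first coordinate is $J_0=EH$.

**Lemma 1.** (a) For $r\leq k+1$ we have $\lambda^{2r}|H_r|^2\leq4^{-r}\|H\|_2^2$. In particular, $|J(H)|^2\leq2\|H\|_2^2$.

(b) If $H\geq0$ and $J=J(H)$, then either $J_0\geq0.9|J|$ or $|J|\leq2e^{2-k}\|H\|_2$.

**Proof:** Let $H$ have $M'\geq M$ arguments, and assume $\|H\|_2=1$. For $1\leq r\leq k+1$ put

$$P_r=\sum_{i_1<\dots<i_r}\big\langle H_r,\psi(u_{i_1})\otimes\cdots\otimes\psi(u_{i_r})\big\rangle .$$

This is an orthogonal projection of $H$. Therefore

$$E[HP_r]=\|P_r\|_2^2=\binom{M'}{r}|H_r|^2\geq(M/r)^r|H_r|^2 .$$

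Since $\|P_r\|_2\leq1$, part (a) follows from (2).

For (b), put $a=EH\leq1$. Interpolation between $L^1$ and $L^2$ gives $\|H\|_{k/(k-1)}\leq a^{1-2/k}$. The degree of $P_r$ is at most $2r$, so Hölder's inequality and (1) give

$$\|P_r\|_2^2=E[HP_r]\leq a^{1-2/k}k^r\|P_r\|_2 .$$

By (2), it follows that $\lambda^r|H_r|\leq100^{-r}a^{1-2/k}$ for $1\leq r\leq k$.

If $a\geq e^{-k}$, these terms sum to at most $e^2a/99$, and so $J_0\geq0.9|J|$. If $a<e^{-k}$, then $|J|\leq2a^{1-2/k}\leq2e^{2-k}$. ∎

We next introduce a convex function that is small in both cases of lemma 1(b) and penalizes negative $J_0$.

**Definition:** Let $g$ be a standard normal vector in $\mathcal H$, let $e_0$ be the first coordinate vector, and put $\xi=e_0+g/\sqrt k$. The penalty function is

$$\Phi(J)=E\,\langle\xi,J\rangle_-^2 .$$

The variable $\langle\xi,J\rangle$ is normal with mean $J_0$ and variance $|J|^2/k$. Jensen's inequality and the normal tail bound give

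$$(J_0)_-^2\leq\Phi(J)\leq2|J|^2,\qquad \Phi(J)\leq e^{-0.4k}|J|^2\ \text{ if }J_0\geq0.9|J|.\tag{3}$$

For fixed $J$, write

$$\Delta(Z)=\Phi(J+Z)-\Phi(J)-\langle\nabla\Phi(J),Z\rangle .$$

The function $s_-^2$ is convex and its derivative has Lipschitz constant 2. Hence $\Delta$ is convex and

$$0\leq\Delta(Z)\leq E\langle\xi,Z\rangle^2\leq2|Z|^2.\tag{4}$$

For $J\neq0$, let $\pi(J)$ be the probability of the event $\langle\xi,J\rangle<0$. Half the Hessian of $\Phi$ at $J$ is the form

$$Q(X,Z)=E\big[\mathbf 1_{\{\langle\xi,J\rangle<0\}}\langle\xi,X\rangle\langle\xi,Z\rangle\big].$$

We write $Q(Z)=Q(Z,Z)$, and note that $Q(Z)\leq2|Z|^2$.

**Lemma 2.** If $J\neq0$, then for all $Z$

$$ck^{-2}\pi(J)|Z|^2\leq Q(Z)\leq C\pi(J)|Z|^2.\tag{5}$$

Moreover, there is an absolute constant $c_1>0$ such that, with $r_1=c_1\varepsilon k^{-3}$,

$$(1-\varepsilon)Q(Z)\leq\Delta(Z)\leq(1+\varepsilon)Q(Z)\qquad\text{if }|Z|\leq r_1|J|.\tag{6}$$

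**Proof:** Put $\theta=J_0/|J|$ and $t=\theta\sqrt k$, so that $|t|\leq\sqrt k$. Let $g_0$ be a standard normal variable with density $\phi$. Then $\pi=\pi(J)=\Pr(g_0>t)$. Since $\pi\geq\phi(t)/(2t)$ for $t\geq1$, and $\pi\geq c$ for $t\leq1$, we have

$$\sup_{s\geq t}\phi(s)\leq C\sqrt k\,\pi.\tag{7}$$

Condition on $\langle\xi,J\rangle<0$. The components of $g$ orthogonal to $J$ remain independent and standard normal. By (7), the component along $J$ has density at most $C\sqrt k$, and hence variance at least $c/k$. The conditional variance of $\langle\xi,Z\rangle$ is therefore at least $c|Z|^2/k^2$. This proves the left side of (5).

Next, $\Phi(J)=|J|^2\omega(\theta)$, where $\omega(\theta)=k^{-1}E(g_0-t)_+^2$. Differentiating in $\theta$,

$$\omega'=-2k^{-1/2}E(g_0-t)_+,\qquad\omega''=2\pi,\qquad\omega'''=-2\sqrt k\,\phi(t).$$

Since $E[(g_0-t)^2\mid g_0>t]\leq Ck$, each of $\omega$, $|\omega'|$ and $\omega''$ is at most $C\pi$. By (7), $|\omega'''|\leq Ck\pi$. For $i\leq3$, the $i$th derivative of $\theta$ with respect to $J$ has norm at most $C|J|^{-i}$ as a multilinear form. The chain rule now gives the right side of (5), and also

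$$|D^3\Phi(J)[Z,Z,Z]|\leq Ck\,\pi(J)\,|Z|^3/|J| .$$

Suppose $|Z|\leq|J|/(2k)$. Along the segment from $J$ to $J+Z$, the norm stays above $|J|/2$ and $\theta$ changes by at most $1/k$. By (7), $|d\log\pi/d\theta|\leq Ck$, so $\pi$ changes by at most a constant factor. Taylor's formula and (5) give

$$|\Delta(Z)-Q(Z)|\leq Ck\,\pi(J)\frac{|Z|^3}{|J|}\leq Ck^3\frac{|Z|}{|J|}\,Q(Z).$$

This proves (6) when $c_1$ is small. ∎

The next lemma compares a Gaussian step with a step that is an arbitrary function of $u$. Only the part of the latter that is linear in $\psi(u)$ needs to be small.

**Lemma 3.** Let $J\in\mathcal H$, let $Z:\Omega\to\mathcal H$ have mean zero, and put $V=E[Z\psi^T]$. Let $\gamma$ be standard normal. Then

$$E\Phi(J+\sigma V\gamma)\leq E\Phi(J+Z)+2|V|^2.\tag{8}$$

There is an absolute constant $0<c_2<1$ such that, if $|V|\leq\beta|J|$ with $\beta=c_2\varepsilon k^{-5}$, then

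$$E\Phi(J+\sigma V\gamma)\leq E\Phi(J+Z)+6e^{-k}E|Z|^2.\tag{9}$$

**Proof:** Both steps have mean zero, so we need only compare $E\Delta(\sigma V\gamma)$ with $E\Delta(Z)$. Inequality (8) follows from (4). For (9) we may assume $J\neq0$, since otherwise $V=0$.

By (5), we can choose $r_2=cr_1/k\leq r_1$ so that $4Q(X)\leq Q(Y)$ whenever $|X|\leq r_2|J|$ and $|Y|=r_1|J|$. We claim that

$$\Delta(Y)\geq(1-\varepsilon)\big(2Q(X,Y)-Q(X)\big)\qquad\text{for }|X|\leq r_2|J|\text{ and all }Y.\tag{10}$$

For $|Y|\leq r_1|J|$ this follows from (6) and $Q(Y-X)\geq0$. On the sphere $|Y|=r_1|J|$, the Cauchy–Schwarz inequality gives $Q(Y)\geq2Q(X,Y)$. So the convex function $Y\mapsto\Delta(Y)-2(1-\varepsilon)Q(X,Y)$ is nonnegative on this sphere. It vanishes at the origin, and is therefore nonnegative outside the sphere. This proves (10).

Put $\beta=r_2/(100k)$ and $X=V\psi(u)$. The vectors $X$ and $V\gamma$ have the same covariance, and $E[Z\psi^T]=V$. Hence

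$$EQ(X)=EQ(V\gamma)=EQ(X,Z).$$

Call this common value $\bar Q$. By (1) with $q=2k+2$,

$$E\big[|X|^2\,\mathbf 1_{\{|X|>r_2|J|\}}\big]\leq\frac{\big((2k+1)|V|\big)^{2k+2}}{(r_2|J|)^{2k}}\leq(2k+1)^2(0.03)^{2k}|V|^2\leq e^{-2k}|V|^2 .$$

The same bound holds for $V\gamma$. Also $|V|^2\leq E|Z|^2$, by Bessel's inequality.

Use (6) when $|V\gamma|\leq r_2|J|$, and (4) otherwise. Since $(1+\varepsilon)\sigma^2\leq1-\varepsilon$, we get

$$E\Delta(\sigma V\gamma)\leq(1-\varepsilon)\bar Q+2e^{-2k}E|Z|^2 .$$

Now let $X'=X\mathbf 1_{\{|X|\leq r_2|J|\}}$. Then $EQ(X')\leq\bar Q$, and

$$|EQ(X-X',Z)|\leq2\|X-X'\|_2\|Z\|_2\leq2e^{-k}E|Z|^2 .$$

Applying (10) to $X'$ and $Z$ gives

$$E\Delta(Z)\geq(1-\varepsilon)\bar Q-4e^{-k}E|Z|^2 .$$

Together these two bounds give (9). ∎

## 3. Lower Bounds

We first show that transformation I nearly preserves nonnegativity. From now on $M=\lfloor\varepsilon\ell\rfloor$.

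**Lemma 4.** There are $c_3>0$ and $\ell_0$, depending only on $\varepsilon$, such that for $\ell\geq\ell_0$ every symmetric $h\geq0$ on $\Omega^\ell$ satisfies

$$\|(Th)_-\|_2\leq\exp(-c_3\ell^{1/13})\,\|h\|_2 .$$

**Proof:** Take $\lambda=\sqrt2/\beta$, with $\beta$ as in lemma 3. Condition (2) then reads $M\geq C\varepsilon^{-2}k^{13}$. It holds for large $\ell$ with $k=\lfloor c_4\ell^{1/13}\rfloor$, where $c_4$ depends only on $\varepsilon$.

For $0\leq t\leq N$, let

$$h^t=E_{u_1,\dots,u_t}\Big[h\prod_{i=1}^t\big(1+\sigma\langle\gamma_i,\psi(u_i)\rangle\big)\Big].$$

This function is symmetric in $u_{t+1},\dots,u_\ell$, and $\|h^t\|_2\leq\|h\|_2$. Let $J^t$ be the result of applying transformation II to $h^t$ in its last $M$ arguments. It is a random vector depending on $\gamma_1,\dots,\gamma_t,u_{t+1},\dots,u_N$. The first coordinate of $J^N$ is $Th$.

Since $h^0=h\geq0$, lemma 1 and (3) give

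$$E\Phi(J^0)\leq Ce^{-0.4k}\|h\|_2^2 .$$

Consider the passage from $t-1$ to $t$. Fix $\gamma_1,\dots,\gamma_{t-1}$ and $u_{t+1},\dots,u_N$. Then $h^{t-1}$ becomes a symmetric function $H$ of $M+1$ arguments, namely $u_t$ and the last $M$.

The mean of $J^{t-1}$ over $u_t$ is $J=J(H)$. Put $Z=J^{t-1}-J$ and $V=E_{u_t}[Z\psi(u_t)^T]$. Then

$$J^{t-1}=J+Z,\qquad J^t=J+\sigma V\gamma_t .$$

By the symmetry of $H$, the $r$th block of $V$ is $\lambda^rH_{r+1}$. Therefore

$$|V|^2\leq\tfrac12\beta^2|J|^2+\tau,\qquad\text{where }\tau=\lambda^{2k}|H_{k+1}|^2 .$$

Lemma 1(a) gives $\tau\leq4^{-k}\|H\|_2^2$ and $E|Z|^2\leq2\|H\|_2^2$.

If $|V|\leq\beta|J|$, we use (9). Otherwise $|V|^2\leq2\tau$, and we use (8). In both cases the conditional expectation of $\Phi$ increases by at most $12e^{-k}\|H\|_2^2$. Averaging over the fixed variables,

$$E\Phi(J^t)\leq E\Phi(J^{t-1})+12e^{-k}\|h\|_2^2 .$$

Sum over $t$ and use (3) to obtain

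$$\|(Th)_-\|_2^2\leq E\Phi(J^N)\leq\big(Ce^{-0.4k}+12\ell e^{-k}\big)\|h\|_2^2 .$$

The lemma follows from the choice of $k$. ∎

**Definition:** A set $K\subset\mathbb R^n$ has a *separable description of size* $(p,d)$ if there are an affine subspace $\mathcal A$ and convex sets $C_1,\dots,C_p\subset\mathbb R^d$ with

$$K=\{x:(x,z_1,\dots,z_p)\in\mathcal A\text{ for some }z_1\in C_1,\dots,z_p\in C_p\}.$$

Any number of further free variables may be allowed, since eliminating them leaves an affine subspace.

**Theorem 1.** For each $0<\rho<1$ there is $c>0$, depending only on $\rho$, with the following property. Let $\varphi:\Omega\to\mathbb R^n$ be a polynomial map of degree at most two with mean zero. Put

$$S=\ell^{-1/2}\big(\varphi(u_1)+\dots+\varphi(u_\ell)\big),$$

and let $\Gamma$ be the centered Gaussian vector with the same covariance. Let $K$ contain the origin and have a separable description of size $(p,d)$. If $0<\eta<1$ and

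$$d\log(2pd/\eta)\leq c\,\ell^{1/13},\tag{11}$$

then

$$\|\operatorname{dist}(\rho\Gamma,K)\|_2\leq\|\operatorname{dist}(S,K)\|_2+\eta\|S\|_2 .$$

**Proof:** Define $\varepsilon$ by $\rho=(1-\varepsilon)^2$, and put $\sigma=\rho\sqrt{\ell/N}$. Since $N\geq(1-\varepsilon)\ell$, we have $\sigma\leq1-\varepsilon$. The map $\varphi$ is a linear image of $\psi$, so $TS$ has the distribution of $\rho\Gamma$. If $c$ is small, (11) forces $\ell\geq\ell_0$. Write $\zeta=\exp(-c_3\ell^{1/13})$.

For each of the finitely many values of $S$, choose a point $x\in K$ with $|x-S|$ arbitrarily close to $\operatorname{dist}(S,K)$. Since $0\in K$, we may require $|x|\leq3|S|$. Choose also corresponding points $z_j\in C_j$. Then $x$ and the $z_j$ are symmetric functions on $\Omega^\ell$.

Let $\mathcal E_j$ be the space of affine functions of $z_j(u)$, regarded as a subspace of $L^2(\Omega^\ell)$. Its dimension is at most $d+1$. Let $\mathcal E_j^+$ consist of its nonnegative members. Take an orthonormal basis $\{h_{ji}\}$ of $\mathcal E_j$, and put

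$$w_j=\Big(\sum_ih_{ji}^2\Big)^{1/2},\qquad W_j=\Big(\sum_i(Th_{ji})^2\Big)^{1/2}.$$

Both have $L^2$ norm at most $\sqrt{d+1}$. Every $h\in\mathcal E_j$ satisfies $|h|\leq w_j\|h\|_2$ and $|Th|\leq W_j\|h\|_2$ pointwise. In particular $w_j\geq1$, and $E[w_jh]\geq\|h\|_2$ for $h\in\mathcal E_j^+$.

Let $w$ be $\sum_jw_j$ divided by its mean. Then $Ew=1$, $\|w\|_2\leq\sqrt{d+1}$, and

$$E[wh]\geq\frac{\|h\|_2}{p\sqrt{d+1}}\qquad(h\in\mathcal E_j^+).\tag{12}$$

Put $\alpha=\eta^2/(100pd)$. Among the unit vectors of each $\mathcal E_j^+$, choose an $\alpha^2/2$-net with at most $(5/\alpha^2)^{d+1}$ points. Call $\gamma$ good if, for every $j$, we have $W_j\leq1/\alpha$ and $Th\geq-\alpha/2$ at each net point $h$. For good $\gamma$,

$$Th\geq-\alpha\|h\|_2\qquad(h\in\mathcal E_j^+,\ j=1,\dots,p).\tag{13}$$

By Chebyshev's inequality and lemma 4, the probability that $\gamma$ is not good is at most

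$$p(d+1)\alpha^2+p(5/\alpha^2)^{d+2}\zeta^2 .$$

The first term is at most $\eta^4/512$. By (11), so is the second when $c$ is small. The probability is thus at most $(\eta/4)^4$.

Fix a good $\gamma$. Put $s=\alpha p\sqrt{d+1}<1$, and define the linear functional

$$Lh=(1-s)(Th)(\gamma)+s\,E[wh].$$

Since $L1=1$, the point $(Lx,Lz_1,\dots,Lz_p)$ lies in $\mathcal A$. By (12) and (13), $L$ is nonnegative on each $\mathcal E_j^+$. So no affine function separates $Lz_j$ from the finitely many points $z_j(u)$, and $Lz_j$ lies in their convex hull. Hence $Lz_j\in C_j$ for every $j$, and $Lx\in K$.

For good $\gamma$ we therefore have

$$\operatorname{dist}(TS,K)\leq|T(S-x)|+s|Tx|+s\,|E[wx]| .$$

For other $\gamma$ we have $\operatorname{dist}(TS,K)\leq|TS|$, and $\|TS\|_4\leq2\|S\|_2$ by (1). Taking $L^2$ norms,

$$\|\operatorname{dist}(TS,K)\|_2\leq\|S-x\|_2+3s\big(1+\sqrt{d+1}\big)\|S\|_2+\frac\eta2\|S\|_2 .$$

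The middle coefficient is at most $6\alpha p(d+1)\leq\eta/2$. Letting $|x-S|$ approach $\operatorname{dist}(S,K)$ completes the proof. ∎

To apply theorem 1 we need some standard facts about random matrices. Write $|X|_q$ for the Schatten $q$-norm, so that $|X|_\infty$ is the operator norm.

(i) If $U$ is an $m\times\ell$ matrix of independent signs and $\ell\leq m$, then $|U|_\infty\leq C\sqrt m$ with probability at least $1-2e^{-m}$ [20, Section 4.4]. Hence there is an absolute constant $R\geq4$ such that, for $\ell=m$, we have $|UU^T/m-I|_\infty\leq R$ with the same probability.

(ii) For $\ell=m$, the mean spectral distribution of $UU^T/m-I$ tends to the centered Marchenko–Pastur law $\nu$ on $[-1,3]$. Its first three moments are $0,1,1$ [2].

(iii) Let $\Gamma$ be symmetric, with zero diagonal and independent $N(0,1/m)$ entries above it. In probability, $|\Gamma|_\infty\to2$ and the spectral distribution tends to the semicircle law $\mu$ on $[-2,2]$. Its first three moments are $0,1,0$ [2].

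(iv) If $f$ has total variation $V_f$ on $\mathbb R$, a symmetric perturbation of rank $r$ changes $\operatorname{tr} f(X)$ by at most $rV_f$. This follows from eigenvalue interlacing.

**Lemma 5.** Let $f$ be continuous on a compact interval $\mathcal I$, and not a polynomial of degree at most two. Then there are $a$ and $s\neq0$ with $[a-R|s|,a+R|s|]\subset\mathcal I$ and

$$\int f(a+sx)\,d\mu(x)>\int f(a+sx)\,d\nu(x).$$

**Proof:** Suppose that no such pair exists. The reverse inequality then passes, by averaging, to any smooth mollification $\bar f$ of $f$ on a slightly smaller interval. Taylor's formula gives

$$0\geq\int\bar f(a+sx)\,d(\mu-\nu)(x)=-\tfrac16\bar f'''(a)s^3+O(s^4)$$

for small $s$ of either sign. Thus $\bar f'''=0$. So $f$ is a limit of polynomials of degree at most two on each interior subinterval, and is itself such a polynomial. This is a contradiction. ∎

**Theorem 2.** Let $f$ be continuous and convex on a compact interval $\mathcal I$, and not a polynomial of degree at most two. There are $\delta,c>0$ and $m_0$, depending only on $f$, with the following property. If $m\geq m_0$ and the optimal value of (P) satisfies

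$$|v(X)-\operatorname{tr} f(X)|\leq\delta m$$

for every symmetric $m\times m$ matrix $X$ with spectrum in $\mathcal I$, then

$$d\log(2pdm)\geq c\,m^{1/13}.$$

**Proof:** Take $a,s$ from lemma 5. Put $F(x)=f(a+sx)$ on $[-R,R]$, and extend $F$ continuously by constants outside this interval. Let $A=\int F\,d\nu$. By continuity we can choose $\rho<1$ and $\delta>0$ with

$$\int F(\rho x)\,d\mu(x)=A+6\delta.\tag{14}$$

Let

$$K=\{X: v(aI+sX)<(A+3\delta)m\}.$$

This set has a separable description of size $(p+1,d+1)$, formed from the epigraphs of the $f_j$ and one positive slack variable. Jensen's inequality gives $F(0)\leq A$, so $0\in K$.

Take $\ell=m$ and $\varphi(u)=(uu^T-I)/\sqrt m$. Then $S=UU^T/m-I$, where $U$ has columns $u_1,\dots,u_m$. The corresponding $\Gamma$ is the matrix in (iii), and $\|S\|_2\leq\sqrt m$.

By (ii), $m^{-1}E\operatorname{tr} F(S)\to A$. The function $F$ has bounded variation, so by (iv) a change in one column of $U$ changes $\operatorname{tr} F(S)$ by a bounded amount. The bounded differences inequality [20, Theorem 2.9.1] and (i) show that

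$$|S|_\infty\leq R\quad\text{and}\quad\operatorname{tr} F(S)\leq(A+\delta)m,$$

except with probability exponentially small in $m$. When both hold, $S\in K$. We always have $\operatorname{dist}(S,K)\leq|S|\leq m$. Hence $\|\operatorname{dist}(S,K)\|_2\leq m^{-1/2}$ for large $m$.

Suppose the conclusion fails, with $c$ sufficiently small. Then theorem 1 applies to $K$ with $\eta=1/m$, and gives

$$\|\operatorname{dist}(\rho\Gamma,K)\|_2\leq2m^{-1/2}.$$

By Chebyshev's inequality, (iii) and (14), for large $m$ there is a value of $\Gamma$ with

$$\operatorname{dist}(\rho\Gamma,K)<m^{-1/4},\qquad|\Gamma|_\infty\leq3,\qquad\operatorname{tr} F(\rho\Gamma)\geq(A+5\delta)m .$$

Choose $X\in K$ within $m^{-1/4}$ of $\rho\Gamma$. The ordered eigenvalues of $X$ and $\rho\Gamma$ differ by at most $m^{-1/4}$. So $|X|_\infty\leq R$, and the uniform continuity of $F$ gives $\operatorname{tr} F(X)\geq(A+4\delta)m$ for large $m$. But then $v(aI+sX)\geq(A+3\delta)m$, which contradicts $X\in K$. Every requirement that $m$ be large depends only on $f$. ∎

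**Corollary:** Let $f$ be continuous and convex on a compact interval, and fix $d$. If $f$ is a polynomial of degree at most two, then $\operatorname{tr} f(X)$ is exactly the value of a program (P) with $p=m(m+1)/2$. Otherwise there are $\delta,c>0$ such that accuracy $\delta m$ requires $p\geq\exp(cm^{1/13})$ for all large $m$.

**Proof:** In the first case $\operatorname{tr} f(X)$ is already separable in the entries of $X$. The second case is theorem 2. ∎

With fewer summands, theorem 1 gives much larger gaps. Let $\mathcal B_q$ be the unit ball of the Schatten $q$-norm on symmetric $m\times m$ matrices.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for $1\leq q\leq\infty$. If $K$ has a separable description of size $(p,d)$ and $\mathcal B_q\subset K\subset\alpha\mathcal B_q$, then

$$\alpha\geq c\left(\frac{m}{\big(d\log(2pd)\big)^{13}}\right)^{|1/q-1/2|}.$$

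**Proof:** Let $q'$ be the exponent conjugate to $q$. First suppose $q\leq2$. Let $\ell$ be the least integer satisfying (11) with $\rho=1/2$ and $\eta=1/100$. Then $\ell\leq C(d\log(2pd))^{13}$. Since $\alpha\geq1$, we may assume that $m$ is large and $\ell\leq m$.

Take $\varphi(u)=uu^T-I$, so that $S=\ell^{-1/2}(UU^T-\ell I)$ and $\|S\|_2\leq m$. By (i), with probability at least $1-2e^{-m}$,

$$|S|_q\leq\ell^{-1/2}\big(Cm\ell^{1/q}+\ell m^{1/q}\big)\leq r,\qquad\text{where } r=(C+1)m\ell^{1/q-1/2}.$$

In that event $S\in rK$, and we always have $|S|\leq m^{3/2}$. Theorem 1 applied to $rK$ gives $\|\operatorname{dist}(\Gamma/2,rK)\|_2\leq m/50$.

Here $\Gamma$ is $\sqrt m$ times the matrix in (iii). So there are a value of $\Gamma$ and a point $X\in rK$ with

$$|\Gamma|\geq0.9m,\qquad|\Gamma|_\infty\leq3\sqrt m,\qquad|X-\Gamma/2|\leq m/9 .$$

By Hölder's inequality,

$$m^2/4\leq\langle X,\Gamma\rangle\leq|X|_q|\Gamma|_{q'}\leq3\alpha r\,m^{3/2-1/q}.$$

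Thus $\alpha\geq c(m/\ell)^{1/q-1/2}$, as required.

Now suppose $q>2$. Choose finitely many points of $K$ whose convex hull contains $\mathcal B_q/2$, together with their vectors $z_j$. Replace each $C_j$ by the convex hull $P_j$ of these vectors. This describes a polytope $K'$ with $\mathcal B_q/2\subset K'\subset\alpha\mathcal B_q$.

Write $\mathcal A$ as $Bx+\sum_jA_jz_j=b$. By linear programming duality, $Y$ lies in the polar of $K'$ if and only if some $y$ satisfies

$$B^Ty=Y,\qquad b^Ty+\sum_j\max_{z\in P_j}\langle-A_j^Ty,z\rangle\leq1 .$$

So the polar has a separable description of size $(p+1,d+1)$. It lies between $\mathcal B_{q'}/\alpha$ and $2\mathcal B_{q'}$, and the first case applies after rescaling. ∎

## 4. Computational Aspects

We illustrate what these bounds mean for modeling. No numerical work is involved.

**Problem 1:** For fixed $0<t<1/3$, consider the cubic

$$F(X)=\operatorname{tr} X^2+t\operatorname{tr} X^3,\qquad|X|_\infty\leq1 .$$

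Its second derivative in the direction $Z$ is $2|Z|^2+6t\operatorname{tr}(XZ^2)$. Its condition number is therefore at most $(1+3t)/(1-3t)$, which tends to one as $t\to0$.

In the proof of theorem 2, take $a=0$, $s=-1/R$ and $\rho^2=1-t/(2R)$. Then (14) holds with $\delta=t/(12R^3)$. Simply discarding the cubic term gives a separable program with error $tm$. So for fixed $d$ and large $m$, no program (P) of polynomial size improves on that error by more than the absolute factor $12R^3$.

The obstacle is the convexity of the individual terms. Each cubic monomial is a combination of at most four cubes of linear forms, so $F$ has a nonconvex separable form with $O(m^3)$ terms.

**Problem 2:** Consider $-\log\det X$ and the negative entropy $\operatorname{tr}(X\log X)$, with the spectrum of $X$ confined to $[1-t,1+t]$ for a fixed $0<t<1$. Theorem 2 applies however small $t$ is. To reach a sufficiently small fixed relative accuracy, any linear, second-order, power or exponential cone program must have size at least $\exp(cm^{1/13})$ for large $m$.

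**Problem 3:** The Frobenius ball has a separable description of size $(O(m^2),2)$. After scaling, it approximates $\mathcal B_q$ within the factor $m^{|1/q-1/2|}$. By theorem 3, no description with fixed $d$ and polynomial $p$ improves this factor by more than $O(\log^{13/2}m)$.

We do not claim that the exponent $1/13$ is best possible. The bounds concern a single program, fixed in advance, into which $X$ enters linearly. They do not restrict semidefinite programs with blocks of order $m$. Nor do they restrict methods which, like that of [1], rebuild their approximation around each iterate.
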